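# Normality from Bias: An Elementary Proof of the Central Limit Theorem for Weighted Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the central limit theorem of Wang and Zhang (2025) for the optimal value of weighted sample average approximation. The original proof combines a functional central limit theorem with the delta method in a Banach space. Ours needs only Lyapunov's theorem for real random variables. The sampled cost of the true optimal decision exceeds the sampled minimum by a nonnegative amount, so it suffices to bound the mean of this amount. We do so by replacing the sampling errors, one at a time, with random linear functions, following a two-point argument of Maurer that we prove in full. No convexity, differentiability or growth condition in the decision variable is required. The budget-constrained limit theorems follow, with corrections at and below their allocation thresholds.

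## 1. Introduction

In contextual stochastic optimization (CSO), a decision is chosen after covariates are observed and before a random outcome is revealed. A retailer, for instance, sees the weather forecast, places an order, and only then learns demand. Weighted sample average approximation (wSAA) handles such problems by minimizing an average of historical costs that favors observations with similar covariates. Error bars for the resulting optimal value call for its limit distribution.

Wang and Zhang (2025), henceforth WZ, found this distribution for Nadaraya–Watson weights. Their Theorem 1 is a central limit theorem (CLT) for the wSAA optimal value, and all their results on computational budgets rest on it. Its proof linearizes a ratio of kernel estimators and applies the five-condition functional CLT of Pollard (1990, Theorem 10.6) to two triangular arrays. It then uses Hadamard directional differentiability of the minimum and the functional delta method.

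There is a shorter route. If $S$ is an unbiased random approximation to a function $\phi$ with minimizer $z^*$, then

$$
S(z^*)-\min S\ge 0
\qquad\text{and}\qquad
\mathbb E[S(z^*)-\min S]=\min\phi-\mathbb E\min S. \tag{1}
$$

Thus the downward bias of $\min S$ equals its $L^1$ distance from $S(z^*)$. Once this bias is shown to be negligible, $\min S$ inherits the ordinary CLT of $S(z^*)$.

### 1.1. Main Contributions

Our main contribution is a self-contained proof of WZ's Theorem 1 based on (1). It consists of a two-point comparison, a bias bound with two cases, and the usual moment calculation for a kernel average. It uses no covering numbers, chaining, weak convergence of processes, or delta method. It does not need consistency of the sampled minimizer either.

Second, we deduce the budget-constrained results, including the "over-optimizing" theorem, and clarify two points in their hypotheses. WZ's proof applies bounds stated near the target covariate across the whole support of the kernel, and we isolate the weaker tail condition that suffices. Also, some of their budget statements need amendment at or below the allocation thresholds. Counterexamples support both points.

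### 1.2. Related Works

Kernel weights for CSO were developed by Hannah et al. (2010), Ban and Rudin (2019), and Bertsimas and Kallus (2020). The route from a functional CLT to the limit law of an optimal value goes back to Shapiro (1991). It remains the route in recent work, such as Westerhout et al. (2024), Nguyen et al. (2026), and Aronna et al. (2026). It also covers situations that we do not treat, including multiple minimizers and discontinuous costs.

With a unique minimizer, a familiar shortcut avoids the delta method. One proves consistency of the sampled minimizer and then invokes stochastic equicontinuity (cf. van der Vaart 1998, Lemma 19.24). The difficulty then lies in the equicontinuity, which is normally obtained from entropy bounds and chaining. Hjort and Pollard (1993) avoid such estimates by assuming convexity. Our argument needs neither of these two steps and allows nonconvex costs.

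The ingredients have earlier sources. The nonnegative gap in (1) and its relation to bias are familiar from Mak et al. (1999). The two-point comparison and the term-by-term replacement are those of Maurer (2016, Lemma 7 and Theorem 3), who extended an argument of Meir and Zhang (2003). Keeping a deterministic term inside an expected extremum, so that it localizes the problem, is the idea behind offset Rademacher complexity (Liang et al. 2015). What we add is the observation that these devices prove the optimal-value CLT directly. We know of no earlier proof along these lines. The passage to computational budgets follows WZ and Royset and Szechtman (2013).

### 1.3. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for convergence in distribution, and $\mathcal N(0,v)$ for a centered normal variable with variance $v\ge0$. Minima and maxima are over the feasible set $\mathcal Z$, whose diameter is $D$. Theorems carry the same numbers as in WZ.

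Section 2 gives the model and Section 3 the main theorem. Sections 3.2–5 treat computational budgets, and Section 6 concludes. The Supplemental Material contains all proofs. The proof of the main theorem is Section EC.1.1.

## 2. Problem Formulation

Let $X\in\mathbb R^{d_x}$ be the covariate, $Y$ the outcome, and $F(z;Y)$ the cost of a decision $z\in\mathcal Z\subset\mathbb R^{d_z}$. Fix a covariate value $x_0$. The CSO problem is

$$
f^*:=\min_z f(z,x_0),\qquad f(z,x):=\mathbb E[F(z;Y)\mid X=x].
$$

### 2.1. Weighted Sample Average Approximation

Given independent copies $(x_i,y_i)$, $1\le i\le n$, of $(X,Y)$, put $K_i:=K((x_i-x_0)/h_n)$ for a kernel $K$ and a bandwidth $h_n$. The wSAA objective and its optimal value are

$$
\hat f_n(z):=\frac{\sum_i K_iF(z;y_i)}{\sum_iK_i},\qquad \hat f_n^*:=\min_z\hat f_n(z).
$$

If every $K_i$ vanishes, we use equal weights.

### 2.2. Basic Assumptions

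Let $B\subset\mathbb R^{d_x}$ be an open ball with center $x_0$ and radius $\rho$. We list only the parts of WZ's six assumptions that we use.

**Assumption 1 (Regularity).** The set $\mathcal Z$ is nonempty and compact, and $F(\cdot\,;y)$ is $C_F$-Lipschitz for every $y$.

**Assumption 2 (Smoothness).** The covariate has a density $p$ with $p(x_0)>0$. On $B$, the functions $p$ and $f(z,\cdot)$ are $C^2$, with values and first two derivatives bounded uniformly in $z$. For each $z$, $\mathbb E[F^2(z;Y)\mid X=x]$ is continuous at $x_0$.

**Assumption 3 (Envelope).** Almost surely $\max_z|F(z;Y)|\le M(Y)$, where $\mathbb E[M^{2+\gamma}(Y)\mid X=x]$ is bounded on $B$ for some $\gamma>0$.

**Assumption 4 (Kernel).** The kernel is nonnegative, bounded and spherically symmetric, with $\int K=1$ and $\int\|u\|^2K(u)\,du<\infty$.

**Assumption 5 (Bandwidth).** We have $h_n=h_0n^{-\delta}$, with $h_0>0$ and $1/(d_x+4)<\delta<1/d_x$.

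**Assumption 6 (Uniqueness).** The function $f(\cdot,x_0)$ has exactly one minimizer $z^*$.

The normalization $\int K=1$ does not affect the weights, and WZ's variance formula presupposes it.

Assumptions 2 and 3 say nothing about observations outside $B$. WZ's proof handles these by applying the same bounds at every point $x_0+h_nu$ with $K(u)>0$. We need only the following consequence of that convention:

$$
h_n^{-d_x}\,\mathbb E\big[K_1\,(1+M(y_1))\,\mathbf 1(x_1\notin B)\big]=O(h_n^2). \tag{T}
$$

Indeed, if $p(x)$ and $\mathbb E[M(Y)\mid X=x]$ are bounded at those points, the left side is at most a constant times

$$
\int_{\|u\|\ge\rho/h_n}K(u)\,du\le \frac{h_n^2}{\rho^2}\int\|u\|^2K(u)\,du. \tag{2}
$$

Condition (T) is automatic if $K$ has compact support, or if $X$ has compact support and the local bounds hold around each of its points. For the Gaussian kernel, $\mathbb E M(Y)<\infty$ suffices. Without any control outside $B$, the CLT is false (Example EC.1).

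## 3. Statistical–Computational Tradeoffs

We begin with the exact wSAA optimal value and then account for the error left by an iterative solver.

### 3.1. Idealized Case: No Computational Constraints

The key step does not involve kernels. Call independent random functions $\xi_1,\dots,\xi_n$ on $\mathcal Z$ *noise of size $s$* if $\mathbb E\xi_i(z)=0$ for all $i$ and $z$, and their Lipschitz constants $L_i$ satisfy $\sum_i\mathbb EL_i^2\le s^2$.

In expectation, such noise lowers a minimum no more than a random linear function with slope of order $s$ does (Lemma EC.1). A small linear tilt gains little near a unique minimizer, and farther away it must overcome a fixed increase in the objective. This gives the following bias bound.

**Proposition 1.** *Let $\phi$ be continuous on the compact set $\mathcal Z$, with unique minimizer $z^*$. For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $\phi$ and $\mathcal Z$, such that for every noise of size $s$, the function $S=\phi+\sum_i\xi_i$ satisfies*

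$$
\mathbb E[S(z^*)-\min S]\le \epsilon\sqrt{2\pi d_z}\,s+C_\epsilon s^2 .
$$

*Hence $\min S=S(z^*)+o_{\mathbb P}(s)$ as $s\to0$.*

Multiplying $\hat f_n-f^*$ by $\sum_iK_i$ turns it into a sum of independent functions. This factor is nonnegative and does not depend on $z$, so it commutes with the minimum. Proposition 1 then reduces the problem to the single point $z^*$.

**Theorem 1.** *Suppose Assumptions 1–6 and (T) hold, and let $a:=(1-\delta d_x)/2$. Then*

$$
n^{a}(\hat f_n^*-f^*)\Rightarrow\mathcal N(0,\tau^2),\qquad
\tau^2:=\frac{\sigma^2\int K^2}{h_0^{d_x}\,p(x_0)},
$$

*where $\sigma^2:=\operatorname{Var}(F(z^*;Y)\mid X=x_0)$.*

The rate, variance and bandwidth range are those of WZ. The minimizer may lie on the boundary of $\mathcal Z$, and the objective may be arbitrarily flat around it.

### 3.2. Uncertainty Quantification with Computational Constraints

The hypotheses of Theorem 1 remain in force in Theorems 2–6. Let $z_n^{(m)}\in\mathcal Z$ be the $m$th iterate of a solver. A budget $\Gamma\to\infty$ is divided so that $n,m\to\infty$ and $nm/\Gamma\to1$. Define the optimization error and the total error by

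$$
e_{n,m}:=\hat f_n(z_n^{(m)})-\hat f_n^*,\qquad \mathcal E_\Gamma:=\hat f_n(z_n^{(m)})-f^*.
$$

Theorem 1 gives $\mathcal E_\Gamma=e_{n,m}+O_{\mathbb P}(n^{-a})$. By Slutsky's theorem,

$$
(\Gamma/m)^a\,\mathcal E_\Gamma\Rightarrow\mathcal N(0,\tau^2)
\quad\text{whenever}\quad e_{n,m}=o_{\mathbb P}(n^{-a}). \tag{3}
$$

Call the solver *linearly convergent* if $e_{n,m}\le\theta e_{n,m-1}$ for all $n,m$ and a fixed $\theta\in(0,1)$.

**Theorem 2.** *Let the solver be linearly convergent, let $m\sim\kappa\log\Gamma$ with $\kappa>0$, and put $\kappa^*=a/\log(1/\theta)$. If $\kappa\le\kappa^*$, assume also that $m\ge\kappa\log\Gamma-O(1)$.*

*(i) If $\kappa\ge\kappa^*$, then $(\Gamma/\log\Gamma)^a\,\mathcal E_\Gamma\Rightarrow\kappa^a\mathcal N(0,\tau^2)$.*

*(ii) If $\kappa<\kappa^*$, then $\Gamma^{\kappa\log(1/\theta)}\,\mathcal E_\Gamma=O_{\mathbb P}(1)$.*

The lower bound on $m$ holds for any rounding of $\kappa\log\Gamma$. WZ do not state it, but it cannot be dropped (Example EC.2).

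## 4. "Over-optimizing" for Normality

The threshold in Theorem 2 depends on $\theta$, which may be unknown. WZ's remedy is to let the number of iterations grow as a power of the budget.

**Theorem 3.** *Let the solver be linearly convergent, and let $m\sim c_0\Gamma^{\tilde\kappa}$ with $c_0>0$ and $\tilde\kappa\in(0,1)$. Then*

$$
\Gamma^{(1-\tilde\kappa)a}\,\mathcal E_\Gamma\Rightarrow c_0^a\,\mathcal N(0,\tau^2).
$$

## 5. Extensions

### 5.1. Sublinearly Convergent Algorithms

**Theorem 4.** *Suppose $e_{n,m}\le\Delta_nm^{-\beta}$, with $\beta>0$ and $\Delta_n=O_{\mathbb P}(1)$. Let $m\sim c_0\Gamma^\kappa$ with $c_0>0$ and $\kappa\in(0,1)$, and put $\kappa^*=a/(a+\beta)$.*

*(i) If $\kappa>\kappa^*$, then $\Gamma^{(1-\kappa)a}\,\mathcal E_\Gamma\Rightarrow c_0^a\mathcal N(0,\tau^2)$.*

*(ii) If $\kappa\le\kappa^*$, then $\Gamma^{\kappa\beta}\,\mathcal E_\Gamma=O_{\mathbb P}(1)$.*

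WZ include $\kappa=\kappa^*$ in part (i), but the limit there need not be centered (Example EC.2).

### 5.2. Superlinearly Convergent Algorithms

In this subsection, suppose $e_{n,m}\le\theta e_{n,m-1}^{\eta}$ with $\theta>0$ and $\eta>1$. Suppose also that, for a constant $\psi>0$, the starting points satisfy

$$
\theta^{1/(\eta-1)}\big(f(z_n^{(0)},x_0)-f^*\big)\le\exp(-\psi).
$$

**Theorem 5.** *Let $m\sim\kappa\log\log\Gamma$ with $\kappa>0$, and put $\kappa^*=1/\log\eta$. If $\kappa\le\kappa^*$, assume also that $m\ge\kappa\log\log\Gamma$.*

*(i) If $\kappa>\kappa^*$, or if $\kappa=\kappa^*$ and $\psi\ge a$, then $(\Gamma/\log\log\Gamma)^a\,\mathcal E_\Gamma\Rightarrow\kappa^a\mathcal N(0,\tau^2)$.*

*(ii) Otherwise, $\exp\big(\psi(\log\Gamma)^{\kappa\log\eta}\big)\,\mathcal E_\Gamma=O_{\mathbb P}(1)$.*

Here too we have added the lower bound on $m$, and it cannot be dropped. Over-optimizing removes the issue.

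**Theorem 6.** *If $m\sim\tilde\kappa\log\Gamma$ with $\tilde\kappa>0$, then $(\Gamma/\log\Gamma)^a\,\mathcal E_\Gamma\Rightarrow\tilde\kappa^a\mathcal N(0,\tau^2)$.*

## 6. Conclusions

With a unique optimal decision, normality of the wSAA optimal value follows from a bias bound and a scalar CLT. The budget-constrained theorems then follow by comparing two error rates. We have not reproved WZ's functional CLT, which this argument does not need, or the consistency of their variance estimator. Because the comparison step relies on independence, extending it to dependent observations is a natural next question.

# Supplemental Material

## EC.1. Omitted Proofs

### EC.1.1. Proof of Theorem 1

We use Lyapunov's theorem in the following form (Billingsley 1995, Theorem 27.3). Suppose that, for each $n$, the real variables $\chi_{n1},\dots,\chi_{nn}$ are independent and centered. If $\sum_i\mathbb E\chi_{ni}^2\to v<\infty$ and $\sum_i\mathbb E|\chi_{ni}|^{2+\gamma}\to0$, then $\sum_i\chi_{ni}\Rightarrow\mathcal N(0,v)$. The case $v=0$ is Chebyshev's inequality.

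#### EC.1.1.1. A Technical Lemma

The following is Maurer's contraction argument, combined with symmetrization.

**Lemma EC.1.** *For every noise of size $s$, there is a centered random vector $W\in\mathbb R^{d_z}$ with $\mathbb E\|W\|^2\le2\pi d_zs^2$ such that, for every continuous $\phi$ on $\mathcal Z$,*

$$
\mathbb E\min_z\Big\{\phi(z)+\sum_i\xi_i(z)\Big\}\ge\mathbb E\min_z\{\phi(z)+W^\top z\}.
$$

*Proof.* Let $G$ be centered Gaussian with covariance $(\pi/2)I_{d_z}$, so that $\mathbb E|G^\top v|=\|v\|$. Let $\zeta$ be a deterministic $\ell$-Lipschitz function, and let $z_\pm$ minimize $\phi\pm\zeta$. Then

$$
\begin{aligned}
\min(\phi+\zeta)+\min(\phi-\zeta)
&\ge\phi(z_+)+\phi(z_-)-\ell\|z_+-z_-\|\\
&=\mathbb E\big[\phi(z_+)+\phi(z_-)-\ell\,|G^\top(z_+-z_-)|\big]\\
&\ge\mathbb E\big[\min_z\{\phi(z)+\ell G^\top z\}+\min_z\{\phi(z)-\ell G^\top z\}\big]\\
&=2\,\mathbb E\min_z\{\phi(z)+\ell G^\top z\}.
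\end{aligned}
\tag{EC.1}
$$

For the second inequality, substitute $z_+$ and $z_-$ into the two minima in whichever order gives the smaller sum.

Take copies $\xi_i'$ of $\xi_i$ and $G_i$ of $G$, independent of each other and of the noise. Put $W_i=(L_i+L_i')G_i$, where $L_i'$ is the Lipschitz constant of $\xi_i'$. Then

$$
\mathbb E\min(\phi+\xi_i)\ge\mathbb E\min(\phi+\xi_i-\xi_i')\ge\mathbb E\min_z\{\phi(z)+W_i^\top z\}. \tag{EC.2}
$$

The first inequality is Jensen's, since $\xi_i'$ is centered. The second follows by averaging (EC.1) over $\zeta=\xi_i-\xi_i'$ and $\ell=L_i+L_i'$, since $\zeta$ and $-\zeta$ have the same law.

Apply (EC.2) for $i=1,\dots,n$ in turn, conditionally on all variables with other indices, with $\phi(z)+\sum_{j<i}W_j^\top z+\sum_{j>i}\xi_j(z)$ in place of $\phi(z)$. This proves the inequality with $W=\sum_iW_i$. The $W_i$ are independent and centered, so

$$
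\mathbb E\|W\|^2=\frac{\pi d_z}{2}\sum_i\mathbb E(L_i+L_i')^2\le2\pi d_zs^2. \qquad\square
$$

#### EC.1.1.2. Proof of Proposition 1

Since $\mathbb ES(z^*)=\phi(z^*)$ and $\mathbb EW=0$, Lemma EC.1 gives

$$
\mathbb E[S(z^*)-\min S]\le\mathbb E\max_z\big\{\phi(z^*)-\phi(z)+W^\top(z^*-z)\big\}.
$$

By compactness and uniqueness, there is $b>0$ such that $\phi(z)-\phi(z^*)\ge b$ whenever $\|z-z^*\|\ge\epsilon$. For these $z$, the expression in braces is at most $D\|W\|-b\le D^2\|W\|^2/(4b)$. For all other $z$, it is at most $\epsilon\|W\|$.

Adding the two bounds and taking expectations proves the inequality, with $C_\epsilon=\pi d_zD^2/(2b)$. As $\epsilon$ is arbitrary, the nonnegative variable $S(z^*)-\min S$ has mean $o(s)$. Markov's inequality gives the last assertion. $\square$

#### EC.1.1.3. Completing Proof of Theorem 1

Write $d=d_x$, $h=h_n$, $N=nh^d$, and $k_i=K_i\mathbf 1(x_i\in B)$. Assumption 5 gives $N\to\infty$ and $h^2=o(N^{-1/2})$.

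If $q\ge1$ and $g$ is bounded on $B$ and continuous at $x_0$, dominated convergence yields

$$
h^{-d}\,\mathbb E[k_1^q\,g(x_1)]=\int_{\|u\|<\rho/h}K^q(u)\,(gp)(x_0+hu)\,du\;\longrightarrow\; g(x_0)p(x_0)\int K^q. \tag{EC.3}
$$

When $q=1$ and $g$ is $1$ or $f(z,\cdot)$, the error in (EC.3) is $O(h^2)$ uniformly in $z$. To see this, expand $gp$ at $x_0$. The linear term integrates to zero by symmetry, the remainder is $O(h^2\|u\|^2)$, and (2) bounds the missing kernel mass.

**Step 1: Clear the denominator.** Define

$$
\hat p_n=\frac1N\sum_iK_i,\qquad \phi(z)=p(x_0)\big(f(z,x_0)-f^*\big),
$$

$$
U_i(z)=k_i\big(F(z;y_i)-f^*\big),\qquad \xi_i=\frac{U_i-\mathbb EU_i}{N}.
$$

Uniformly in $z$,

$$
\hat p_n\big(\hat f_n(z)-f^*\big)=\frac1N\sum_iK_i\big(F(z;y_i)-f^*\big)=\phi(z)+\sum_i\xi_i(z)+O_{\mathbb P}(h^2). \tag{EC.4}
$$

Here (T) and Markov's inequality bound the terms with $x_i\notin B$, while the remaining terms have total mean $\phi(z)+O(h^2)$. Similarly, $N^{-1}\sum_ik_i$ has mean $p(x_0)+O(h^2)$ and variance at most $n\mathbb Ek_1^2/N^2=O(1/N)$. With (T), this gives $\hat p_n=p(x_0)+O_{\mathbb P}(N^{-1/2})$.

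**Step 2: Remove the minimum.** The Lipschitz constant of $\xi_i$ is at most $C_F(k_i+\mathbb Ek_i)/N$, so

$$
\sum_i\mathbb EL_i^2\le4C_F^2\,n\,\mathbb Ek_1^2/N^2=O(1/N).
$$

The function $\phi$ is Lipschitz, its unique minimizer is $z^*$, and $\phi(z^*)=0$. Minimizing in (EC.4) and applying Proposition 1, we obtain

$$
\hat p_n\big(\hat f_n^*-f^*\big)=\sum_i\xi_i(z^*)+o_{\mathbb P}(N^{-1/2}). \tag{EC.5}
$$

**Step 3: Apply the scalar CLT.** Put $\chi_{ni}=\sqrt N\,\xi_i(z^*)$. Use (EC.3) with $q=2$ and $g(x)=\mathbb E[(F(z^*;Y)-f^*)^2\mid X=x]$. Since $\mathbb EU_1(z^*)=O(h^d)$,

$$
\sum_i\mathbb E\chi_{ni}^2=h^{-d}\operatorname{Var}U_1(z^*)\to p(x_0)\,\sigma^2\int K^2 .
$$

By Assumption 3 and (EC.3) with $q=2+\gamma$ and $g=1$,

$$
\sum_i\mathbb E|\chi_{ni}|^{2+\gamma}\le 2^{2+\gamma}nN^{-1-\gamma/2}\,\mathbb E|U_1(z^*)|^{2+\gamma}=O(N^{-\gamma/2})\to0 .
$$

Lyapunov's theorem, (EC.5) and Slutsky's theorem now give $\sqrt N(\hat f_n^*-f^*)\Rightarrow\mathcal N\big(0,\sigma^2p(x_0)^{-1}\int K^2\big)$. Since $\sqrt N=h_0^{d/2}n^a$, this is Theorem 1. $\square$

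### EC.1.2. Proofs of Theorems 2–4

The function $\hat f_n$ is $C_F$-Lipschitz, so a linearly convergent solver satisfies $e_{n,m}\le C_FD\,\theta^m$. In Theorem 3, and in Theorem 2 with $\kappa>\kappa^*$, we have $\theta^m=o(\Gamma^{-a})$. Since $n=o(\Gamma)$, (3) applies.

In Theorem 2 with $\kappa\le\kappa^*$, the lower bound on $m$ gives $\theta^m=O(\Gamma^{-a\kappa/\kappa^*})$. At $\kappa=\kappa^*$, this is $o(n^{-a})$, and (3) applies again. For $\kappa<\kappa^*$, the bound dominates $n^{-a}=\Gamma^{-a+o(1)}$, which proves part (ii).

In Theorem 4, $n^am^{-\beta}$ is of exact order $\Gamma^{a-\kappa(a+\beta)}$. If $\kappa>\kappa^*$, it tends to zero and (3) applies. Otherwise $n^{-a}=O(m^{-\beta})$, which proves part (ii). $\square$

### EC.1.3. Proofs of Theorems 5 and 6

Lemma EC.1, applied with $\phi=0$ to each of the noises $(\xi_i)$ and $(-\xi_i)$ from Step 1, gives

$$
\mathbb E\max_z\Big\{\pm\sum_i\big(\xi_i(z^*)-\xi_i(z)\big)\Big\}\le D\,\mathbb E\|W\|=O(n^{-a}).
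$$

Together with Steps 1 and 3, this shows that $\max_z|\hat f_n(z)-f(z,x_0)|=O_{\mathbb P}(n^{-a})$. Put $c=\theta^{1/(\eta-1)}$. Then $c\,e_{n,0}\le\exp(-\psi+R_n)$ for some $0\le R_n=O_{\mathbb P}(n^{-a})$, and iteration yields

$$
c\,e_{n,m}\le(c\,e_{n,0})^{\eta^m}\le\exp\big(-(\psi-R_n)\eta^m\big).
$$

In Theorem 6, and in Theorem 5 with $\kappa>\kappa^*$, we have $\eta^m/\log\Gamma\to\infty$, so (3) applies.

If $\kappa\le\kappa^*$, then $R_n\eta^m=o_{\mathbb P}(1)$ and $\eta^m\ge(\log\Gamma)^{\kappa\log\eta}$. Hence

$$
e_{n,m}=O_{\mathbb P}\big(\exp(-\psi(\log\Gamma)^{\kappa\log\eta})\big).
$$

When $\kappa=\kappa^*$ and $\psi\ge a$, this is $o_{\mathbb P}(n^{-a})$, and (3) applies. In the remaining cases, the bound dominates $n^{-a}=\Gamma^{-a+o(1)}$, which proves part (ii). $\square$

## EC.2. Counterexamples

**Example EC.1 (Local bounds alone do not suffice).** Take $d_x=1$, $x_0=0$, $\mathcal Z=\{0\}$, $F(z;y)=y$, and the Gaussian kernel. Let $X$ be uniform on the union of $[-1/4,1/4]$ and the intervals $I_j=[j,j+2^{-j}]$, $j\ge2$. This set has length one. Let $Y$ be $g(X)$ plus independent uniform noise on $[0,1]$, where $g=0$ on the central interval and $g=\exp(8^j)$ on $I_j$. The density and the conditional law of $Y$ are constant on each interval, so Assumptions 1–6 hold for any permitted bandwidth.

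Let $j=\lfloor\log_2n\rfloor$ with $n\ge4$. With probability at least $1-\exp(-1)$, some covariate falls in $I_j$. Its outcome is at least $\exp(n^3/8)$, and its weight is at least

$$
n^{-1}\exp\big(-(j+1)^2/(2h_n^2)\big)=\exp(-o(n^2)).
$$

All outcomes are nonnegative, so $\hat f_n^*$ is not even bounded in probability.

**Example EC.2 (Allocation thresholds).** Take $\mathcal Z=[0,1]$, $F(z;y)=z+y$ and $x_0=0$. Let $X$ be uniform on $[-1,1]$ and $Y$ an independent standard normal variable. Theorem 1 applies, and $e_{n,m}=z_n^{(m)}$.

(i) Let $z_n^{(m)}=\theta z_n^{(m-1)}$, $z_n^{(0)}=1$, and $m=\lceil\kappa\log\Gamma-\sqrt{\log\Gamma}\,\rceil$ with $\kappa\le\kappa^*$. Although $m\sim\kappa\log\Gamma$, the quantity $\Gamma^{\kappa\log(1/\theta)}e_{n,m}$ grows faster than every power of $\log\Gamma$. The scaled errors in Theorem 2 therefore diverge.

(ii) Let $z_n^{(m)}=m^{-\beta}$ and $\kappa=\kappa^*$ in Theorem 4. Then $\Gamma^{(1-\kappa)a}\mathcal E_\Gamma\Rightarrow c_0^{-\beta}+c_0^a\mathcal N(0,\tau^2)$, which is not centered.

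(iii) Let $z_n^{(m)}=(z_n^{(m-1)})^\eta$, $z_n^{(0)}=\exp(-\psi)$, and $m=\lceil\kappa\log\log\Gamma-\sqrt{\log\log\Gamma}\,\rceil$ with $\kappa\le\kappa^*$. Then $e_{n,m}=\exp(-\psi\eta^m)$ and $\eta^m=o((\log\Gamma)^{\kappa\log\eta})$, so the scaled errors in Theorem 5 diverge.
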